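# Dimension-Free Guarantees for the Globalized Distributionally Robust Counterpart with Sample Moments

Claude

*Autonomous unpublished manuscript*

The globalized distributionally robust counterpart limits constraint violation in proportion to a distribution's distance from the ambiguity set. We ask how far the true distribution lies from the mean-covariance ambiguity set built from its own $N$ samples. For the type-1 Wasserstein distance, we determine the answer up to an absolute constant. If the covariance matrix has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, the worst-case expected distance is of order
$$\frac1{\sqrt N}\sum_{j\le N}\sigma_j+\Big(\sum_{j>N}\sigma_j^2\Big)^{1/2}.$$
This needs only finite variances, involves neither the dimension nor a logarithmic factor, and yields a guarantee for all decisions and cost functions at once. Apart from the error in the mean, the distance has a sub-Gaussian upper tail even for heavy-tailed data. The guarantee fails without globalization, and its rate fails for every higher-order Wasserstein distance. The proof rests on a maximal inequality for random matrices in the semidefinite order. For general conic moment conditions, we obtain a guarantee governed by the cone's barrier parameter.

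*Key words:* globalized robustness; moment ambiguity set; finite-sample guarantee; heavy tails.

## 1. Introduction

An ambiguity set built from data is usually justified by showing that it contains the true distribution with high probability. For moment ambiguity sets, this requires enlarging the sample moments and restricting the tails. Delage and Ye (2010) assume bounded support, and So (2011) relaxes this to a growth condition on all moments. Nguyen et al. (2021) surround the sample moments with a Gelbrich ball, whose radius can shrink as $N^{-1/2}$ under light tails. Assumption-free results exist for particular events, such as the empirical Chebyshev inequality of Stellato et al. (2017).

The *globalized distributionally robust counterpart* of Liu et al. (2023) suggests a different justification. It also protects against distributions outside the ambiguity set, so the set only needs to be *close* to the true distribution. Liu et al. give a finite-sample guarantee for Wasserstein balls and light-tailed data (their proposition 2; we follow the numbering of the September 2022 version). It inherits from Fournier and Guillin (2015) the rate $N^{-1/I}$ in dimension $I>2$. For moment ambiguity sets they give a tractable reformulation (their theorem 5 and example 6) but no statistical guarantee, and they leave the calibration of the tolerance level open.

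In this paper we determine the distance from the true distribution to the sample moment ambiguity set. To our knowledge, this quantity has not been studied in the type-1 Wasserstein distance. Three lines of work are nearby. Blanchet et al. (2019) project in the opposite direction, from the empirical distribution onto population moment conditions, and obtain limit theorems. Gao (2023) obtains $N^{-1/2}$ guarantees for Wasserstein balls by restricting the complexity of the cost functions. Lower bounds on sample covariance matrices (Srivastava and Vershynin 2013, Koltchinskii and Mendelson 2015, Oliveira 2016) use higher moments or small-ball conditions. We need none of these restrictions.

Our contributions are as follows.

1. For every covariance matrix and sample size, we find the worst-case expected distance up to an absolute constant (Theorem 1). This also identifies, up to a constant, the largest safe tolerance level.
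2. We prove a sub-Gaussian tail bound under finite variances alone, up to the error of an arbitrary mean estimator (Theorem 2).
3. We prove the matrix maximal inequality behind both results (Lemma 1). It produces a single majorant whose *expectation* is bounded in the semidefinite order.
4. We extend the $N^{-1/2}$ guarantee to convex supports, arbitrary norms, and conic moment conditions, with a constant that depends on a barrier parameter (Theorem 3).

Section 2 presents the model, Section 3 the main results, and Section 4 the extension. Proofs are in Appendix EC.1.

**Notation.** The samples $\hat\xi_1,\dots,\hat\xi_N$ are drawn independently from $\mathbb P_0$ on $\mathbb R^I$. We write $\mathbb E$ for expectation over the samples and any auxiliary random signs, and $\mathbb E_0$ for expectation over a fresh $\tilde\xi\sim\mathbb P_0$ with the samples held fixed. The distribution $\mathbb P_0$ has mean $\mu$ and covariance $\Sigma\ne0$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_I^2$, and $\sigma_j=0$ for $j>I$. We set $\kappa=\operatorname{tr}\Sigma^{1/2}=\sum_j\sigma_j$. Unless stated otherwise, $\|\cdot\|$ is Euclidean, and $d_{\rm W}$ is the associated type-1 Wasserstein distance. The identity matrix is $\mathrm{Id}$. Negative powers of $\Sigma$ are taken on its range.

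## 2. Model

Let $\hat\mu$ be the sample mean and $\hat\Sigma=\frac1N\sum_n(\hat\xi_n-\hat\mu)(\hat\xi_n-\hat\mu)^\top$. Without enlarging either, form the ambiguity set
$$\hat{\mathcal F}=\big\{\mathbb Q \;\big|\; \mathbb E_{\mathbb Q}[\tilde\xi]=\hat\mu,\ \mathbb E_{\mathbb Q}[(\tilde\xi-\hat\mu)(\tilde\xi-\hat\mu)^\top]\preceq\hat\Sigma\big\}.$$
For a cost function $f$ and a tolerance level $\gamma>0$, the globalized counterpart requires
$$\mathbb E_{\mathbb P}[f(x,\tilde\xi)]\le\gamma\cdot\inf_{\mathbb Q\in\hat{\mathcal F}}d_{\rm W}(\mathbb P,\mathbb Q)\tag{1}$$
for every $\mathbb P$ with a finite mean. The ordinary distributionally robust counterpart imposes (1) only for $\mathbb P\in\hat{\mathcal F}$. Our object of study is
$$\Delta_N=\inf_{\mathbb Q\in\hat{\mathcal F}}d_{\rm W}(\mathbb P_0,\mathbb Q).$$

**Observation 1.** *Every $f$ and $x$ satisfying (1), however they depend on the samples, satisfy $\mathbb E_0[f(x,\tilde\xi)]\le\gamma\Delta_N$.*

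**Observation 2.** *If $f(x,\cdot)$ is $\gamma$-Lipschitz, the ordinary counterpart implies (1). Bounds on $\Delta_N$ therefore also cover ordinary moment models with Lipschitz costs.*

The next example shows what can go wrong with sample moments. It also supplies our lower bound.

**Example 1 (Rare shocks).** Let $\Sigma=\operatorname{diag}(\sigma_j^2)\succ0$. Choose $0<p_j\le1/(2N)$ with $\sum_jp_j\le1$. Under $\mathbb P_0$, with probability $p_j$ the $j$th coordinate equals $\pm\sigma_j/\sqrt{p_j}$, with a fair sign, and the others vanish. With the remaining probability $\tilde\xi=0$. This distribution has covariance $\Sigma$.

Let $J$ be the set of coordinates that vanish in all samples. Each $j$ lies in $J$ with probability $(1-p_j)^N\ge1/2$, and these coordinates vanish almost surely under every $\mathbb Q\in\hat{\mathcal F}$. Take $f(x,\xi)=\max_jx_j|\xi_j|$, with $x_j=K>0$ on $J$ and $x_j=0$ elsewhere. Its true expected cost is $K\sum_{j\in J}\sigma_j\sqrt{p_j}$.

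(i) The ordinary counterpart accepts every $K$, even after $\hat\Sigma$ is multiplied by an arbitrary factor. Its violation is unbounded with probability at least $1/2$.

(ii) The globalized counterpart accepts $K=\gamma$ by Observation 2. Hence
$$\mathbb E[\Delta_N]\ge\frac12\sum_j\sigma_j\sqrt{p_j}.\tag{2}$$

(iii) If $p_1=1/(2N)$, the type-$\rho$ Wasserstein distance from $\mathbb P_0$ to $\hat{\mathcal F}$ is at least $\sigma_1(2N)^{1/2-1/\rho}$ with probability at least $1/2$. No $\rho>1$ admits a uniform $N^{-1/2}$ rate, and $\rho=2$ admits no uniform rate at all.

## 3. Finite-Sample Guarantees and Calibration

### 3.1. Main Results: The Distance to the Sample Moment Set

Define
$$R_N(\Sigma)=\frac1{\sqrt N}\sum_{j\le N}\sigma_j+\Big(\sum_{j>N}\sigma_j^2\Big)^{1/2}.$$

**Theorem 1 (Exact order).** *For every $I$, $N$ and $\Sigma$,*
$$\tfrac14R_N(\Sigma)\le\sup_{\mathbb P_0}\mathbb E[\Delta_N]\le30\,R_N(\Sigma),$$
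*where the supremum is over all distributions with covariance $\Sigma$.*

For $N\ge I$ the rate is $\kappa/\sqrt N$, and $\kappa$ is at most the sum of the marginal standard deviations. The theorem remains informative when $I$ far exceeds $N$. If $\sigma_j\le j^{-\alpha}$, then uniformly in $I$ it gives $O(N^{-1/2})$ for $\alpha>1$, $O(N^{-1/2}\log N)$ for $\alpha=1$, and $O(N^{1/2-\alpha})$ for $1/2<\alpha<1$.

Since $\Delta_N\ge\|\hat\mu-\mu\|$, any tail bound must account for the error in the mean. That is the only place where heavy tails matter.

**Theorem 2 (Tail bound).** *Let $\hat\mu$ be any function of the samples, and define $\hat\Sigma$ and $\hat{\mathcal F}$ with this center. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\Delta_N\le3\|\hat\mu-\mu\|+\frac{27\kappa+32\sqrt{\kappa\sigma_1t}}{\sqrt N}.$$

**Remark 1.** For $1\le t\le cN$, Lugosi and Mendelson (2019) construct an estimator with $\|\hat\mu-\mu\|\le C(\sqrt{\operatorname{tr}\Sigma}+\sigma_1\sqrt t)/\sqrt N$ with probability $1-e^{-t}$, where $c,C$ are absolute constants. With that center, $\Delta_N=O\big((\kappa+\sqrt{\kappa\sigma_1t})/\sqrt N\big)$ with probability $1-2e^{-t}$.

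### 3.2. Calibrating the Tolerance Level

Suppose an expected violation of $\eta$ is acceptable. By Observation 1 and Theorem 1,
$$\gamma=\frac{\eta}{30R_N(\Sigma)}$$
achieves this for every cost function, every feasible decision, and every distribution with covariance $\Sigma$. Conversely, any $\gamma>4\eta/R_N(\Sigma)$ fails for the piecewise affine cost of Example 1, with the probabilities chosen in the proof of Theorem 1. For $N\ge I$, the largest safe tolerance level is thus of order $\eta\sqrt N/\kappa$. Using this rule requires an upper bound on $R_N(\Sigma)$, but no other information about $\mathbb P_0$.

### 3.3. A Matrix Maximal Inequality

The dual of the projection onto $\hat{\mathcal F}$ involves a positive semidefinite matrix. Each of its eigenvalues selects a level at which the samples are truncated. We must control all levels simultaneously, and treating them separately would cost a logarithmic factor.

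Let $\chi:[0,\infty)\to\mathbb R$ be the continuous function that equals $t^2/8$ at $t=2,1,\frac12,\dots$, is affine between consecutive such points, and is constant on $[2,\infty)$. Put $\psi(t)=\min\{t,2\}-\chi(t)$.

**Lemma 1.** *Let $u_1,\dots,u_N\in\mathbb R^I$ have norm at most one, let $r_1,\dots,r_N$ be integer powers of two, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs. There is a random matrix $G\succeq0$ with $\mathbb E[G]\preceq43\,\mathrm{Id}$ such that*
$$\sum_n\Big(\varepsilon_n\psi(ar_n)-\tfrac12\chi(ar_n)\Big)u_nu_n^\top\preceq G\qquad\forall a\ge0.\tag{3}$$

The semidefinite bound on $\mathbb E[G]$ gives $\mathbb E[\operatorname{tr}(\Sigma^{1/2}G)]\le43\kappa$, which is what removes the dimension. Expressing a maximal inequality through a common majorant is standard in noncommutative probability (Junge 2002). Our proof combines the inverse-matrix potential of Batson et al. (2012) with a Skorokhod-type reflection, and takes a conditional expectation between levels so that the same signs can be reused.

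## 4. Extension to Other Moment Ambiguity Sets

We now take the format of Wiesemann et al. (2014), as used by Liu et al. (2023). Let $\mathbb P_0$ be supported on $\Xi$, let $\mathcal K$ be a proper cone, and let $g$ be measurable. With $\hat\mu$ the sample mean, set
$$\hat{\mathcal F}_{\rm M}=\Big\{\mathbb Q\in\mathcal P(\Xi)\;\Big|\;\mathbb E_{\mathbb Q}[\tilde\xi]=\hat\mu,\ \mathbb E_{\mathbb Q}[g(\tilde\xi)]\preceq_{\mathcal K}\frac1N\sum_ng(\hat\xi_n)\Big\}.$$
Once a support is imposed, the covariance spectrum no longer controls the distance.

**Example 2 (A thin simplex).** Let $N\ge2$ and $k=\lceil8\log N\rceil$. Let $\mathbb P_0$ be uniform on the points $(b,\epsilon e_b)$, where $b\in\{\pm1\}^k$ and the $e_b$ are the unit vectors of $\mathbb R^{2^k}$. Let $\Xi$ be their convex hull. Any distribution on $\Xi$ with mean $\hat\mu$ lives on the convex hull of the samples. A fresh point is at distance at least $(k-\max_nb^\top b_n)/\sqrt k$ from that hull, which in expectation is at least $\sqrt k-\sqrt{2\log N}\ge\sqrt k/2$. Yet $\kappa/\sqrt N\to k/\sqrt N$ as $\epsilon\downarrow0$.

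A guarantee must therefore reflect the geometry of the constraints. Assume that $\bar\Xi=\{(\xi,v)\mid\xi\in\Xi,\ g(\xi)\preceq_{\mathcal K}v\}$ is closed and convex, has nonempty interior, and contains no line. The closed conic hull $\mathcal C$ of $\{1\}\times\bar\Xi$ is then proper. A *$\nu$-barrier* for $\mathcal C$ is a self-concordant barrier $F$ with $F(tM)=F(M)-\nu\log t$ for $t>0$.

**Theorem 3.** *Suppose $\mathcal C$ has a $\nu$-barrier. Let $d_{\rm W}$ be defined by any norm, and let $\sigma^2=\mathbb E_0\|\tilde\xi-\mu\|^2$ in that norm. Then, with no integrability assumption on $g$,*
$$\mathbb E\Big[\inf_{\mathbb Q\in\hat{\mathcal F}_{\rm M}}d_{\rm W}(\mathbb P_0,\mathbb Q)\Big]\le\mathbb E\|\hat\mu-\mu\|+\frac{4\sigma\,(1+\sqrt{\nu+1})}{\sqrt N}.$$

For covariance information on $\mathbb R^I$, the cone $\mathcal C$ is the semidefinite cone and $\nu=I+1$. Theorem 1 with $\Sigma=\mathrm{Id}$ and $N\ge I$ then shows that the order $\sigma\sqrt{\nu/N}$ cannot be improved in general. Adding any full-dimensional closed convex support gives $\nu\le2I+2$, because every proper cone of dimension $m$ has an $m$-barrier (Hildebrand 2014). For a Mahalanobis constraint on $\mathbb R^I$ with a fixed center and matrix, $\nu=3$ suffices in every dimension.

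Theorem 3 follows from a statement that holds for all distributions.

**Lemma 2.** *Let $\mathcal C$ be a proper cone with a $\nu$-barrier, and let $H:\Xi\to\mathcal C$ be measurable. For $S\in\mathcal C$ define*
$$\Phi(S)=\min\big\{\mathbb E_0[(1-w)^2]\;\big|\;w:\Xi\to[0,1],\ \mathbb E_0[w^2H]\preceq_{\mathcal C}S\big\}.$$
*Then $\mathbb E\big[\Phi\big(\frac1N\sum_nH(\hat\xi_n)\big)\big]\le(1+\sqrt{\nu+1})^2/N$.*

Barrier parameters also control deterministic sparsification in cones (Saunderson 2025). Our proof uses a leave-one-out argument of the kind familiar for leverage scores (Forster and Warmuth 2002).

## 5. Conclusion

Sample moments can miss a constant fraction of the variance, and the ordinary counterpart can then be violated without limit. Type-1 Wasserstein globalization restores a guarantee whose exact worst-case order is $\gamma R_N(\Sigma)$. Our results bound violation and do not address conservativeness, and we have not optimized the constants. The exact order for non-Euclidean norms remains open.

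# E-Companion

## EC.1. Proofs

On an interval $[s,2s]$, the chord $3st-2s^2$ of $t^2$ lies between $t^2$ and $\frac98t^2$. Hence $t^2/8\le\chi(t)\le9t^2/64$ for $t\le2$, while $\chi(t)=1/2$ for $t\ge2$. It follows that for all $t\ge0$,
$$0\le\psi(t)\le t,\qquad\psi(t)^2\le8\chi(t),\qquad\frac t{1+t}\le\psi(t)-\chi(t),\qquad\psi(t)+\chi(t)\le t.\tag{EC.1}$$
For the third inequality, note that $\psi-\chi\ge t-t^2/3\ge t/(1+t)$ on $[0,2]$ and $\psi-\chi=1$ beyond.

**Proof of Lemma 1.** Let $L=64/3$ and $t_{nk}=2^kr_n$. Choose integers $k_0<k_1$ with $\sum_nt_{nk_0}\le1/3$ and $\min_nt_{nk_1}\ge2$. Call $n$ *active* in round $k$ if $t_{nk}\le2$. Let $\mathcal G_k$ be the $\sigma$-field generated by the signs $\varepsilon_n$ with $t_{nk}\ge2$. These fields increase with $k$.

*Construction.* Put $B_{k_0-1}=L\,\mathrm{Id}$. In round $k=k_0,\dots,k_1$, start from $M=B_{k-1}$. For each active $n$ in turn, form
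$$M'=M+\big(t_{nk}^2/L-\varepsilon_n\psi(t_{nk})\big)u_nu_n^\top,\qquad M''=M'+(L\,\mathrm{Id}-M')_+,$$
and replace $M$ by $M''$. Here $(\cdot)_+$ is the positive part of a symmetric matrix. Let $M_k$ be the matrix at the end of the round, let $G_k$ be the sum of the corrections $(L\,\mathrm{Id}-M')_+$ made during it, and set $B_k=\mathbb E[M_k\mid\mathcal G_k]$. Every $M$, $M_k$ and $B_k$ dominates $L\,\mathrm{Id}$. Every $M'$ is positive definite, because the added coefficient is at least $-2$.

*The expected correction.* The matrix $B_{k-1}$ depends only on signs that are inactive in round $k$. So at each step, $\varepsilon_n$ is independent of the current $M$. Write $d=t_{nk}^2/L$, $s=\psi(t_{nk})$, $c=d-\varepsilon_ns$, and $q=u_n^\top M^{-1}u_n\le1/L$. The Sherman–Morrison formula gives
$$M'^{-1}=M^{-1}-\frac c{1+cq}M^{-1}u_nu_n^\top M^{-1}.$$
The average of $c/(1+cq)$ over $\varepsilon_n$ is
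$$\frac{d+(d^2-s^2)q}{(1+dq)^2-s^2q^2},$$
which is nonnegative since $s^2q\le d$ and $sq<1$. Thus $\mathbb E[M'^{-1}]\preceq\mathbb E[M^{-1}]$.

Since $1/\lambda-1/L\ge(L-\lambda)/L^2$ for $0<\lambda\le L$, we also have
$$M''^{-1}\preceq M'^{-1}-L^{-2}(L\,\mathrm{Id}-M')_+.$$
Finally, operator convexity of the inverse gives $\mathbb E[B_k^{-1}]\preceq\mathbb E[M_k^{-1}]$. Together these yield
$$L^{-2}\,\mathbb E[G_k]\preceq\mathbb E[B_{k-1}^{-1}]-\mathbb E[B_k^{-1}].$$
Summing over $k$ gives $\sum_k\mathbb E[G_k]\preceq L\,\mathrm{Id}$. Therefore
$$G=\tfrac13\mathrm{Id}+\sum_k\big(G_k+\mathbb E[G_k\mid\mathcal G_k]\big)$$
satisfies $\mathbb E[G]\preceq(\frac13+2L)\,\mathrm{Id}=43\,\mathrm{Id}$.

*Domination.* Conditioning on $\mathcal G_j$ removes the sign term added in round $j$ if $t_{nj}<2$. If $t_{nj}=2$, that term is kept permanently and $n$ is never active again. As $\psi$ is constant on $[2,\infty)$, we obtain
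$$M_k=L\,\mathrm{Id}+G_k+\sum_{j<k}\mathbb E[G_j\mid\mathcal G_j]+\sum_n\big(d_{nk}-\varepsilon_n\psi(t_{nk})\big)u_nu_n^\top,$$
where
$$d_{nk}=\sum_{k_0\le j\le k:\ t_{nj}\le2}\frac{t_{nj}^2}L\le\frac4{3L}\min\{t_{nk},2\}^2=\tfrac12\chi(t_{nk}).$$
Now $M_k\succeq L\,\mathrm{Id}$ proves (3) at $a=2^k$. The left side of (3) is affine in $a$ between consecutive powers of two and constant for $a\ge2^{k_1}$. For $a\le2^{k_0}$ it is at most $\frac13\mathrm{Id}$ by (EC.1). $\square$

We next treat uncentered second moments. For a square-integrable random vector $\tilde z$ and $S\succeq0$, define
$$v(S)=\inf\big\{\mathbb E_0\|\tilde z-T(\tilde z)\|\;\big|\;T\text{ measurable},\ \mathbb E_0[TT^\top]\preceq S\big\}.$$

**Lemma EC.1.** *For matrices $B,B'$ of equal size with $I$ rows, $v(B'B'^\top)\le v(BB^\top)+\|B-B'\|_{\rm F}$.*

**Proof.** If $T$ is feasible for $BB^\top$, it lies in the range of $B$ almost surely. With $B^+$ the pseudoinverse, $U=B^+T$ satisfies $T=BU$ and $\mathbb E_0[UU^\top]\preceq\mathrm{Id}$. Then $B'U$ is feasible for $B'B'^\top$, and $\mathbb E_0\|(B-B')U\|\le\|B-B'\|_{\rm F}$. $\square$

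**Lemma EC.2.** *Let $\mathbb E_0[\tilde z\tilde z^\top]=\Sigma$, let $z_1,\dots,z_N$ be independent copies of $\tilde z$, and put $\hat S=\frac1N\sum_nz_nz_n^\top$. There is a random variable $Y\ge0$ with*
$$v(\hat S)\le\sqrt{2\kappa Y/N}\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{Y-86\kappa}{128\sigma_1}\Big)\le1.$$
*In particular, $\mathbb E[v(\hat S)]\le\sqrt{172}\,\kappa/\sqrt N$.*

**Proof.** Almost surely $\tilde z$ lies in the range of $\Sigma$. For $z\ne0$ in that range, let $r(z)$ be $z^\top\Sigma^{-1/2}z$ rounded up to an integer power of two, and put $r(0)=0$. Then $\mathbb E_0[r]\le2\kappa$ and $\|z\|^2\le\sigma_1r(z)$.

Let $\omega$ consist of an orthonormal basis $(e_j)$ and numbers $a_j\ge0$. Define
$$m_\omega(z)=\sum_j\frac{(e_j^\top z)^2}{r(z)}\psi(a_jr(z)),\qquad\delta_\omega(z)=\sum_j\frac{(e_j^\top z)^2}{r(z)}\chi(a_jr(z)),$$
both zero at $z=0$. These functions are uniformly bounded and continuous in $\omega$. By Cauchy–Schwarz and (EC.1),
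$$m_\omega^2\le8\sigma_1\delta_\omega.\tag{EC.2}$$
Set
$$Y=\sup_\omega\sum_n\Big(\mathbb E_0[m_\omega-\delta_\omega]-(m_\omega+\delta_\omega)(z_n)\Big).$$
Taking all $a_j=0$ shows $Y\ge0$.

*Step 1: duality.* The function $v$ is finite, convex and nonincreasing on the semidefinite cone. For $\eta>0$ it therefore has a subgradient $-A$ at $\hat S+\eta\,\mathrm{Id}$, with $A\succeq0$. For any square-integrable $T$, the subgradient inequality at $\mathbb E_0[TT^\top]$ gives
$$v(\hat S+\eta\,\mathrm{Id})\le\mathbb E_0\big[\|\tilde z-T\|+T^\top AT\big]-\frac1N\sum_nz_n^\top Az_n.$$
Fix $\epsilon>0$ and let $\omega$ be the spectral decomposition of $\epsilon A$. Choose $T(z)=(\mathrm{Id}+\epsilon r(z)A)^{-1}z$. For $z\ne0$ and $r=r(z)$, (EC.1) gives
$$\begin{aligned}\|z-T\|+T^\top AT&\le\frac{\epsilon r}4+\frac{\|z-T\|^2}{\epsilon r}+T^\top AT\\&=\frac{\epsilon r}4+\frac1\epsilon\sum_j\frac{(e_j^\top z)^2}r\cdot\frac{a_jr}{1+a_jr}\le\frac{\epsilon r}4+\frac{(m_\omega-\delta_\omega)(z)}\epsilon,\end{aligned}$$
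and also $z^\top Az\ge(m_\omega+\delta_\omega)(z)/\epsilon$. Both resulting bounds hold at $z=0$ too. Hence
$$v(\hat S+\eta\,\mathrm{Id})\le\frac{\epsilon\kappa}2+\frac Y{\epsilon N}.$$
Let $\eta\downarrow0$, applying Lemma EC.1 to the matrix square roots, and minimize over $\epsilon$. This proves the first claim.

*Step 2: symmetrization.* We follow the offset symmetrization of Liang et al. (2015). Let $(z_n')$ be an independent copy of the sample. Then $Y$ is at most the conditional expectation, given $(z_n)$, of
$$\sup_\omega\sum_n\big(m_\omega(z_n')-m_\omega(z_n)-\delta_\omega(z_n')-\delta_\omega(z_n)\big).$$
Randomly swapping $z_n$ and $z_n'$ preserves the law of this supremum and multiplies $m_\omega(z_n')-m_\omega(z_n)$ by a fair sign $\varepsilon_n$. The result is at most a sum of two variables, each distributed as
$$Z=\sup_\omega\sum_n\big(\varepsilon_nm_\omega(z_n)-\delta_\omega(z_n)\big).$$
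By the Jensen and Cauchy–Schwarz inequalities, $\mathbb E[e^{\lambda Y/2}]\le\mathbb E[e^{\lambda Z}]$ for $\lambda>0$.

*Step 3: the sign process.* Fix the sample and define the finite convex function
$$W(y)=\sup_\omega\sum_n\big(y_nm_\omega(z_n)-\tfrac12\delta_\omega(z_n)\big),\qquad y\in\mathbb R^N.$$
Discard the indices with $z_n=0$. Apply Lemma 1 with $r_n=r(z_n)$ and $u_n=\Sigma^{-1/4}z_n/\sqrt{r_n}$. Evaluate (3) at $a=a_j$ on the vector $\Sigma^{1/4}e_j$ and sum over $j$. This gives $W(\varepsilon)\le\operatorname{tr}(\Sigma^{1/2}G)$, so $\mathbb E_\varepsilon[W(\varepsilon)]\le43\kappa$.

The convex infimum-convolution inequality of Maurey (1991) states that for every convex $V:\mathbb R^N\to\mathbb R$,
$$\mathbb E_\varepsilon\exp\Big(\inf_y\big\{V(y)+\|\varepsilon-y\|^2/16\big\}\Big)\cdot\mathbb E_\varepsilon[e^{-V(\varepsilon)}]\le1.$$
Take $V=\lambda W$ with $\lambda=1/(64\sigma_1)$. By the max-min inequality and (EC.2), the infimum is at least
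$$\lambda\sup_\omega\sum_n\big(\varepsilon_nm_\omega(z_n)-\tfrac12\delta_\omega(z_n)-4\lambda m_\omega(z_n)^2\big)\ge\lambda Z.$$
Jensen's inequality then gives $\mathbb E_\varepsilon[e^{\lambda Z}]\le e^{43\lambda\kappa}$. With Step 2, this is the second claim. It implies $\mathbb E[Y]\le86\kappa$, from which the last claim follows. $\square$

**Proof of Theorem 2.** Take $\tilde z=\tilde\xi-\mu$. If $T$ is feasible for $v(\hat\Sigma)$, then the law of $\hat\mu+T-\mathbb E_0[T]$ belongs to $\hat{\mathcal F}$. Since $\|\mathbb E_0[T]\|\le\mathbb E_0\|\tilde z-T\|$, we get
$$\Delta_N\le2v(\hat\Sigma)+\|\hat\mu-\mu\|.\tag{EC.3}$$
Let $B$ and $B'$ have columns $(\hat\xi_n-\mu)/\sqrt N$ and $(\hat\xi_n-\hat\mu)/\sqrt N$, respectively. Lemma EC.1 gives $v(\hat\Sigma)\le v(\hat S)+\|\hat\mu-\mu\|$. By Lemma EC.2 and Markov's inequality, with probability at least $1-e^{-t}$,
$$v(\hat S)\le\sqrt{(172\kappa^2+256\kappa\sigma_1t)/N}.$$
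Substitute into (EC.3) and use $2\sqrt{172}<27$. $\square$

**Proof of Theorem 1.** Write $R=R_N(\Sigma)=h+\tau$, where $h=N^{-1/2}\sum_{j\le N}\sigma_j$ and $\tau^2=\sum_{j>N}\sigma_j^2$.

*Upper bound.* Let $\Pi$ project onto the leading $\min\{N,I\}$ eigenvectors of $\Sigma$. Let $v$ correspond to $\tilde\xi-\mu$ and $v_\Pi$ to $\Pi(\tilde\xi-\mu)$, so that $v\le v_\Pi+\tau$. Let $B$ have columns $\Pi(\hat\xi_n-\mu)/\sqrt N$, and keep $B'$ as above. Then
$$\mathbb E\|B-B'\|_{\rm F}^2=\mathbb E\|\Pi(\hat\mu-\mu)\|^2+\mathbb E\operatorname{tr}\big((\mathrm{Id}-\Pi)\hat\Sigma\big)\le h^2+\tau^2\le R^2.$$
Lemmas EC.1 and EC.2, applied to the projected vector, give $\mathbb E[v_\Pi(\hat\Sigma)]\le\sqrt{172}\,h+R$. Also $\mathbb E\|\hat\mu-\mu\|\le\sqrt{\operatorname{tr}\Sigma/N}\le R$. By (EC.3),
$$\mathbb E[\Delta_N]\le2\tau+27h+3R\le30R.$$

*Lower bound.* Use Example 1 in an eigenbasis of the range of $\Sigma$. Put $\rho=\max\{h,\tau\}$, and choose $p_j=1/(2N)$ for $j\le N$ and $p_j=\sigma_j^2/(2\rho^2)$ for $j>N$. Then $\sum_jp_j\le1$. Each $p_j\le1/(2N)$, because $\sigma_j\le h/\sqrt N$ for $j>N$. Inequality (2) gives
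$$\mathbb E[\Delta_N]\ge\frac{h+\tau^2/\rho}{2\sqrt2}.$$
For either value of $\rho$ we have $\tau^2/\rho\ge\tau-h/4$. The right side is thus at least $3R/(8\sqrt2)\ge R/4$. $\square$

**Proof of Lemma 2.** The constraint on $w$ means that $\mathbb E_0[w^2\langle A,H\rangle]\le\langle A,S\rangle$ for all $A$ in the dual cone $\mathcal C_*$; in particular, $w^2H$ is integrable. The feasible set is convex, bounded, and closed in $L^2(\mathbb P_0)$ by Fatou's lemma, hence weakly compact. The minimum is therefore attained, and $\Phi(S+\epsilon E)\uparrow\Phi(S)$ as $\epsilon\downarrow0$ for $E\in\operatorname{int}\mathcal C$. So it suffices to bound $\mathbb E[\Phi(S_N/N)]$, where $S_n=\epsilon E+\sum_{i\le n}H(\hat\xi_i)$.

We use two facts about a $\nu$-barrier $F$.

(a) The function $F_*(A)=\sup_M\{-\langle A,M\rangle-F(M)\}$ is a $\nu$-barrier for $\mathcal C_*$. For $A\in\operatorname{int}\mathcal C_*$ and $M=-\nabla F_*(A)$, we have $M\in\operatorname{int}\mathcal C$, $A=-\nabla F(M)$, $\langle A,M\rangle=\nu$, and $\nabla^2F_*(A)^{-1}=\nabla^2F(M)$ (Nesterov and Nemirovskii 1994, sections 2.3–2.4).

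(b) For $y\in\mathcal C$, $\langle y,\nabla^2F(M)y\rangle\le\langle\nabla F(M),y\rangle^2$ (Nesterov 2018, theorem 5.1.14).

*Step 1: a feasible weight.* Let $\varphi(q)=q/(1+q)$. For $S\in\operatorname{int}\mathcal C$, let $A(S)$ maximize
$$N\,\mathbb E_0[\varphi(\langle A,H\rangle)]-\langle A,S\rangle-F_*(A)$$
over $\operatorname{int}\mathcal C_*$. The first term is bounded and concave. The rest is strictly concave with compact superlevel sets, so the maximizer exists and is unique. Locally in $A$, $\|H\|$ is at most a constant times $\langle A,H\rangle$. The first term is thus twice continuously differentiable by dominated convergence.

Put $\ell=\varphi(\langle A(S),H\rangle)$ and $w=1-\ell$. The optimality condition is
$$S-N\,\mathbb E_0[w^2H]=-\nabla F_*(A(S))\in\operatorname{int}\mathcal C.$$
Hence $\Phi(S/N)\le\mathbb E_0[\ell^2]$. Pairing the condition with $A(S)$ gives
$$\langle A(S),S\rangle-N\,\mathbb E_0[\ell-\ell^2]=\nu.\tag{EC.4}$$

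*Step 2: adding one sample.* For nonzero $y\in\mathcal C$, let $q(t)=\langle A(S+ty),y\rangle>0$. The implicit function theorem, together with (a) and (b), gives
$$q'(t)=-\big\langle y,\big(\nabla^2F_*+2N\,\mathbb E_0[w^3HH^\top]\big)^{-1}y\big\rangle\ge-q(t)^2.$$
So $(1/q)'\le1$, and $\langle A(S+y),y\rangle\ge\varphi(\langle A(S),y\rangle)$. This also holds for $y=0$.

Let $\ell_n$ correspond to $S_n$, and put $a_n=\mathbb E\mathbb E_0[\ell_n]$ and $b_n=\mathbb E\mathbb E_0[\ell_n^2]$. Apply the last inequality to each of the $n$ samples, which is independent of the others. This gives $\mathbb E\langle A(S_n),S_n\rangle\ge na_{n-1}$. With $a_{-1}=0$, (EC.4) yields
$$na_{n-1}-Na_n+Nb_n\le\nu,\qquad0\le n\le N.\tag{EC.5}$$

*Step 3: solving the recursion.* Let $\beta=\min_{0\le n\le N}b_n$. Since $S_n\preceq_{\mathcal C}S_N$, we have $\mathbb E[\Phi(S_N/N)]\le\beta$. We may assume $\theta=1-\nu/(N\beta)>0$, as otherwise $\beta\le\nu/N$.

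Put $\pi_n=N^{n-N}N!/n!\le1$ and $y_n=\pi_na_n$, with $\pi_{-1}=y_{-1}=0$. Since $b_n\ge a_n^2\ge y_n^2$, (EC.5) gives
$$y_n-y_{n-1}\ge\theta\pi_nb_n\ge\theta\pi_n\max\{\beta,y_n^2\}.$$
Writing $P=\sum_{n=0}^N\pi_n$, we deduce
$$\theta P\le\int_0^\infty\frac{dy}{\max\{\beta,y^2\}}=\frac2{\sqrt\beta}.$$
The identity $(N-n)\pi_n=N(\pi_n-\pi_{n-1})$ gives $\sum_n(N-n)\pi_n=N$ and $\sum_n(N-n)^2\pi_n=N(P-1)$. By Cauchy–Schwarz, $P\ge\sqrt N$. Thus $s=\sqrt{N\beta}$ satisfies $s-\nu/s\le2$, so $s\le1+\sqrt{\nu+1}$. $\square$

**Proof of Theorem 3.** Apply Lemma 2 to $H(\xi)=(1,\xi,g(\xi))$, and let $w^\star$ be a minimizer. For $0<c<1$ put $w=cw^\star$ and $\alpha=1-\mathbb E_0[w^2]>0$. The remainder $\frac1N\sum_nH(\hat\xi_n)-\mathbb E_0[w^2H]$ lies in $\mathcal C$ and has first coordinate $\alpha$. It therefore equals $\alpha(1,\zeta,v)$ for some $(\zeta,v)\in\bar\Xi$. It follows that $\mathbb Q=w^2\mathbb P_0+\alpha\delta_\zeta$ belongs to $\hat{\mathcal F}_{\rm M}$, and that
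$$\alpha(\zeta-\mu)=\hat\mu-\mu+\mathbb E_0[(1-w^2)(\tilde\xi-\mu)].$$
Transporting the mass $(1-w^2)\mathbb P_0$ to $\zeta$ gives
$$\begin{aligned}d_{\rm W}(\mathbb P_0,\mathbb Q)&\le\mathbb E_0\big[(1-w^2)\|\tilde\xi-\mu\|\big]+\alpha\|\zeta-\mu\|\\&\le\|\hat\mu-\mu\|+2\,\mathbb E_0\big[(1-w^2)\|\tilde\xi-\mu\|\big]\le\|\hat\mu-\mu\|+4\sigma\sqrt{\mathbb E_0[(1-w)^2]}.\end{aligned}$$
Let $c\uparrow1$, take expectations, and use Jensen's inequality and Lemma 2. $\square$
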